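\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\expwix}{\texttt{Exp3-WIX}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\sumi}{\sum_{i=1}^N}
\newcommand{\sumj}{\sum_{j=1}^N}
\newcommand{\sumT}{\sum_{t=1}^T}

\title{A short analysis of online learning with noisy side observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \citet{kocak2016} that \expwix has regret $\tO\bigl((1+R)\sqrt{N+\sum_t\alpha_t^*}\bigr)$. Here $N$ is the number of actions, $R>0$ bounds the noise, and $\alpha_t^*$ is the effective independence number of the weighted directed observation graph in round $t$. The difficult step is a graph inequality, previously obtained by discretizing probabilities, expanding nodes into cliques and repeatedly applying Tur\'an's theorem. We replace all of this by one observation: in a random sample of nodes, those that no other sample point observes form an independent set. Summing a geometric series then gives the inequality, in a stronger form and with the best possible constant. The algorithm, its tuning and the adaptive environment are those of the original theorem.
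\end{abstract}

\section{Introduction}
In online learning with side observations \citep{mannor2011,alon2013}, a learner picks one of $N$ actions in each round, and a graph determines which other losses it sees. \citet{kocak2016} let these side observations be \emph{noisy}, with a weight on each arc describing their quality. Their main result (Theorem~2 there) bounds the regret of an algorithm called \expwix in terms of the \emph{effective independence numbers} of the graphs, which the algorithm never has to compute.

Their proof has two parts. A standard exponential-weights calculation bounds the regret by certain variance terms $Q_t$. A graph inequality then bounds $Q_t$ by the effective independence number. The second part carries the difficulty, and its proof is spread over three papers \citep{kocak2016,kocak2014,alon2013}. After thresholding the weights, one rounds the learner's probabilities to a fine grid and controls the error by a perturbation lemma. Each node is then replaced by a clique whose size is proportional to its rounded probability. This leaves a sum of reciprocal indegrees, which is bounded by deleting nodes one at a time and applying Tur\'an's theorem at every step.

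Our contribution is a direct proof of the graph inequality that keeps only the thresholding. Draw $m$ nodes independently from the learner's distribution and discard every draw that is observed by another draw. The remaining nodes are independent, so their expected number is at most the independence number. A weighted sum of these bounds over $m$ is the inequality we need (Lemma~\ref{lem:q}). The rest of the argument is standard. We include it in full, so that the proof relies on no outside result beyond Jensen's inequality.

The closest earlier result is Lemma~1 of \citet{kocak2014}, which generalizes Lemma~13 of \citet{alon2013} and is proved as described above. It continues to be used for directed graphs, for example by \citet{zhang2026}. Short arguments are known for \emph{undirected} graphs \citep{mannor2011,lykouris2018,eldowa2023}, but they use the symmetry of the observation relation, and their bounds fail without it.

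The ingredients of our argument also have precedents. Comparing the independence number with the expected size of a random independent set is the idea behind the probabilistic proof of the Caro--Wei bound \citep[see][]{alonspencer}. Counting the sample points that the rest of the sample misses is the principle of the Good--Turing estimator \citep{good1953}, which \citet{maurer2022} studies for symmetric proximity relations. Writing a reciprocal probability as a geometric series underlies geometric resampling \citep{neu2013,kocak2014}, where it serves to construct loss estimates. We know of no earlier proof of the directed inequality that combines these ideas.

\section{Background}
We work in the model of \citet{kocak2016}, with $N\ge2$ actions. In round $t=1,\dots,T$, the environment uses the history to choose losses $\ell_{t,i}\in[0,1]$ and a weighted directed graph $G_t$ on $[N]=\{1,\dots,N\}$. The arc from $j$ to $i$ has weight $s_{t,(j,i)}\in[0,1]$, and $s_{t,(i,i)}=1$. Without seeing these choices, the learner draws an action $I_t$ and pays $\ell_{t,I_t}$. It is then shown $G_t$ and the values
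\[
c_{t,i}=s_{t,(I_t,i)}\,\ell_{t,i}+\bigl(1-s_{t,(I_t,i)}\bigr)\,\xi_{t,i},\qquad i\in[N].
\]
The noise variables $\xi_{t,i}$ have mean zero, are independent of one another and of all preceding choices, and lie in $[-R,R]$ for a known $R>0$. The regret is
\[
R_T=\max_{k\in[N]}\E\Biggl[\sumT\bigl(\ell_{t,I_t}-\ell_{t,k}\bigr)\Biggr].
\]
We write $\E_t$ for expectation given the first $t-1$ rounds, $\ell_t$ and $G_t$. Logarithms are natural.

\section{Algorithm and main result}
A set of nodes in a directed graph is \emph{independent} if no arc, in either direction, joins two distinct members.

\begin{definition}[\citealp{kocak2016}]
For a weighted directed graph and $\varepsilon\in(0,1]$, keep only the arcs of weight at least $\varepsilon$, and let $\alpha(\varepsilon)$ be the largest size of an independent set in the resulting graph. The effective independence number is $\alpha^*=\min_{\varepsilon}\alpha(\varepsilon)/\varepsilon^2$.
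\end{definition}

In round $t$, \expwix draws $I_t$ from the distribution $p_{t,i}\propto\exp(-\eta_t\hL_{t-1,i})$, where $\hL_{t,i}=\sum_{u\le t}\hl_{u,i}$. After receiving its feedback, it computes
\[
o_{t,i}=\sumj p_{t,j}\,s_{t,(j,i)}^2,\qquad
\hl_{t,i}=\frac{s_{t,(I_t,i)}\,c_{t,i}}{o_{t,i}+\gamma_t},\qquad
Q_t=\sumi\frac{p_{t,i}}{o_{t,i}+\gamma_t}.
\]
With $\kappa=1+R+R^2$ and $A_t=\sum_{u\le t}Q_u$, the parameters are
\begin{equation}\label{eq:tuning}
\eta_t=\sqrt{\frac{\log N}{2\kappa\,(N+A_{t-1})}},\qquad \gamma_t=R\,\eta_t.
\end{equation}
The following is Theorem~2 of \citet{kocak2016} with its logarithmic factors made explicit.

\begin{theorem}\label{thm:main}
Let $\alpha_t^*$ be the effective independence number of $G_t$. The regret of \expwix with parameters~\eqref{eq:tuning} satisfies
\[
R_T\le\E\sqrt{8\kappa\Biggl(N+\Lambda\sumT\alpha_t^*\Biggr)\log N},
\qquad\text{where}\quad
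\Lambda=\log\Biggl(1+\frac1R\sqrt{\frac{2\kappa NT}{\log N}}\Biggr).
\]
\end{theorem}

The proof is in Section~\ref{sec:analysis}. Since $\kappa\le(1+R)^2$, the bound is $\tO\bigl((1+R)\sqrt{N+\sum_t\alpha_t^*}\bigr)$. The expectation is there because an adaptive environment can make the $\alpha_t^*$ random.

The original model nominally allows $R=0$, but the original proof also needs $\gamma_t=R\eta_t>0$ and has the same logarithmic dependence on $1/R$. No proof can cover that endpoint: Appendix~\ref{app:zero} shows that the claimed rate is false if $R=0$ is inserted in~\eqref{eq:tuning}. Theorem~\ref{thm:main} still applies to noiseless problems, since $R=1$ is a valid noise bound for them.

\section{The effective independence number}\label{sec:ind}
Taking $\varepsilon=1$ shows that $\alpha^*\le N$, and for weights in $\{0,1\}$ the number $\alpha^*$ is the usual independence number. One example shows what bound on $Q_t$ we can hope for. In the \emph{total order}, the arc from $j$ to $i$ has weight $1$ if $j\ge i$ and weight $0$ otherwise, so $\alpha^*=1$. For the uniform distribution and a fixed $\gamma>0$, the sum defining $Q_t$ equals
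\[
\sum_{k=1}^N\frac{1/N}{k/N+\gamma}\;\longrightarrow\;\int_0^1\frac{dx}{x+\gamma}=\log\Bigl(1+\frac1\gamma\Bigr)\qquad(N\to\infty).
\]
We prove below that the sum never exceeds $\alpha^*\log(1+1/\gamma)$, for any graph and any distribution. By this example, the constant $1$ in that bound cannot be lowered for any $\gamma$.

\section{Analysis}\label{sec:analysis}
We now prove Theorem~\ref{thm:main}. Since $o_{t,i}\ge p_{t,i}$, we have $0<Q_t\le N$, and hence
\begin{equation}\label{eq:A}
A_t\le N+A_{t-1}\le NT\qquad(t\le T).
\end{equation}
Thus $\eta_t$ and $\gamma_t$ decrease and stay above positive deterministic constants, so all random variables below are bounded. The first lemma is the exponential-weights bound of \citet{kocak2016}. Its proof is the usual potential argument \citep[cf.][]{gyorfi2007}.

\begin{lemma}\label{lem:regret}
$\displaystyle R_T\le\E\Biggl[\frac{\log N}{\eta_T}+\kappa\sumT\eta_tQ_t\Biggr]$.
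\end{lemma}

\begin{proof}
As a convex combination of $\ell_{t,i}$ and $\xi_{t,i}$, the feedback satisfies $c_{t,i}\ge-R$ and $c_{t,i}^2\le1+R^2$. In particular, $\eta_t\hl_{t,i}\ge-\eta_tR/\gamma_t=-1$.

Let $\Phi_t(\eta)=-\frac1\eta\log\bigl(\frac1N\sum_ie^{-\eta\hL_{t,i}}\bigr)$ and $\eta_0=\eta_1$. The number $e^{-\Phi_t(\eta)}$ is a power mean of order $\eta$, so $\Phi_t$ is non-increasing in $\eta$ by Jensen's inequality. Therefore
\begin{align*}
\Phi_t(\eta_t)-\Phi_{t-1}(\eta_{t-1})
&\ge\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)\\
&=-\frac1{\eta_t}\log\sumi p_{t,i}\,e^{-\eta_t\hl_{t,i}}
\;\ge\;\sumi p_{t,i}\bigl(\hl_{t,i}-\eta_t\hl_{t,i}^{\,2}\bigr),
\end{align*}
where the last step uses $\log y\le y-1$, and $e^{-x}\le1-x+x^2$ for $x\ge-1$. Since $\Phi_0=0$, summing over $t$ gives, for every action $k$,
\begin{equation}\label{eq:hedge}
\sumT\sumi p_{t,i}\bigl(\hl_{t,i}-\eta_t\hl_{t,i}^{\,2}\bigr)\le\Phi_T(\eta_T)\le\hL_{T,k}+\frac{\log N}{\eta_T}.
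\end{equation}
The noise is centered and $\E_t\bigl[s_{t,(I_t,i)}^2\bigr]=o_{t,i}$, so $\E_t[\hl_{t,i}]=\ell_{t,i}\,o_{t,i}/(o_{t,i}+\gamma_t)$. Together with $c_{t,i}^2\le1+R^2$, this yields
\[
\ell_{t,i}-\frac{\gamma_t}{o_{t,i}+\gamma_t}\le\E_t\bigl[\hl_{t,i}\bigr]\le\ell_{t,i},
\qquad
\E_t\bigl[\hl_{t,i}^{\,2}\bigr]\le\frac{1+R^2}{o_{t,i}+\gamma_t}.
\]
Because $\gamma_t+(1+R^2)\eta_t=\kappa\eta_t$, the $t$-th term on the left of~\eqref{eq:hedge} has conditional expectation at least $\E_t[\ell_{t,I_t}]-\kappa\eta_tQ_t$. Also $\E[\hL_{T,k}]\le\E\bigl[\sum_t\ell_{t,k}\bigr]$. Taking expectations in~\eqref{eq:hedge} proves the lemma.
\end{proof}

The second lemma is where our proof differs from the earlier ones.

\begin{lemma}\label{lem:q}
Consider a directed graph on $[N]$ with weights $s_{j,i}\in[0,1]$, where $s_{i,i}=1$ for all $i$. For every probability vector $p$ and every $\gamma>0$,
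\[
\sumi\frac{p_i}{\sum_jp_js_{j,i}^2+\gamma}\le\alpha^*\log\Bigl(1+\frac1\gamma\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1]$, write $j\to i$ if $s_{j,i}\ge\varepsilon$, and let $P_i=\sum_{j\to i}p_j$. Draw $X_1,\dots,X_m$ independently from $p$, and call an index $k$ \emph{unobserved} if there is no $l\ne k$ with $X_l\to X_k$. The nodes at two unobserved indices are not joined in either direction, and they are distinct because every node has a loop. Hence at most $\alpha(\varepsilon)$ indices are unobserved. Given $X_k=i$, the index $k$ is unobserved with probability $(1-P_i)^{m-1}$, where $0^0=1$. Taking expectations, we get
\[
m\sumi p_i(1-P_i)^{m-1}\le\alpha(\varepsilon)\qquad\text{for all }m\ge1.
\]
Expanding $1/(P_i+\gamma)$ as a geometric series now gives
\[
\sumi\frac{p_i}{P_i+\gamma}
=\sum_{m\ge1}\frac{\sum_ip_i(1-P_i)^{m-1}}{(1+\gamma)^m}
\le\sum_{m\ge1}\frac{\alpha(\varepsilon)}{m\,(1+\gamma)^m}
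=\alpha(\varepsilon)\log\Bigl(1+\frac1\gamma\Bigr).
\]
To finish, use $\sum_jp_js_{j,i}^2+\gamma\ge\varepsilon^2(P_i+\gamma)$ and minimize over $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We sum the learning rates as in \citet{auer2002}. By the first inequality in~\eqref{eq:A},
\[
\frac{Q_t}{\sqrt{N+A_{t-1}}}\le\frac{A_t-A_{t-1}}{\sqrt{A_t}}\le2\bigl(\sqrt{A_t}-\sqrt{A_{t-1}}\bigr).
\]
By~\eqref{eq:tuning}, each of the two terms inside the expectation in Lemma~\ref{lem:regret} is therefore at most $\sqrt{2\kappa(N+A_T)\log N}$. The second inequality in~\eqref{eq:A} gives $\log(1+1/\gamma_t)\le\Lambda$, so Lemma~\ref{lem:q} yields $A_T\le\Lambda\sum_t\alpha_t^*$.
\end{proof}

\section{Conclusions and open problems}
The only graph theory needed for the regret bound of \expwix is the definition of an independent set. The shorter argument also gives a better inequality. Lemma~2 of \citet{kocak2016} bounds the sum in our Lemma~\ref{lem:q} by
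\[
2\alpha^*\Bigl(1+\log\Bigl(1+\frac{N^2/\gamma+N^2+N}{\alpha^*}\Bigr)\Bigr).
\]
Our bound does not involve $N$, and since $\alpha^*\le N$ it is always less than half of this. We have not addressed the question, raised in that paper, of whether $\alpha^*$ determines the minimax regret for general weighted graphs.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2013)]{alon2013}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, and Y.~Mansour.
From bandits to experts: A tale of domination and independence.
In \emph{Neural Information Processing Systems}, 2013. arXiv:1307.4564.

\bibitem[Alon et~al.(2017)]{alon2017}
N.~Alon, N.~Cesa-Bianchi, C.~Gentile, S.~Mannor, Y.~Mansour, and O.~Shamir.
Nonstochastic multi-armed bandits with graph-structured feedback.
\emph{SIAM Journal on Computing}, 46(6):1785--1826, 2017. arXiv:1409.8428.

\bibitem[Alon and Spencer(2016)]{alonspencer}
N.~Alon and J.~H. Spencer.
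\emph{The Probabilistic Method}. Wiley, fourth edition, 2016.

\bibitem[Auer et~al.(2002)]{auer2002}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1):48--75, 2002.

\bibitem[Eldowa et~al.(2023)]{eldowa2023}
K.~Eldowa, E.~Esposito, T.~Cesari, and N.~Cesa-Bianchi.
On the minimax regret for online learning with feedback graphs.
In \emph{Neural Information Processing Systems}, 2023. arXiv:2305.15383.

\bibitem[Good(1953)]{good1953}
I.~J. Good.
The population frequencies of species and the estimation of population parameters.
\emph{Biometrika}, 40:237--264, 1953.

\bibitem[Gy\"orfi and Ottucs\'ak(2007)]{gyorfi2007}
L.~Gy\"orfi and Gy.~Ottucs\'ak.
Sequential prediction of unbounded stationary time series.
\emph{IEEE Transactions on Information Theory}, 53(5):1866--1872, 2007.

\bibitem[Koc\'ak et~al.(2014)]{kocak2014}
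T.~Koc\'ak, G.~Neu, M.~Valko, and R.~Munos.
Efficient learning by implicit exploration in bandit problems with side observations.
In \emph{Neural Information Processing Systems}, 2014. arXiv:2604.24555.

\bibitem[Koc\'ak et~al.(2016)]{kocak2016}
T.~Koc\'ak, G.~Neu, and M.~Valko.
Online learning with noisy side observations.
In \emph{Artificial Intelligence and Statistics}, 2016. arXiv:2604.13740.

\bibitem[Lykouris et~al.(2018)]{lykouris2018}
T.~Lykouris, K.~Sridharan, and \'E.~Tardos.
Small-loss bounds for online learning with partial information.
In \emph{Conference on Learning Theory}, 2018. arXiv:1711.03639.

\bibitem[Mannor and Shamir(2011)]{mannor2011}
S.~Mannor and O.~Shamir.
From bandits to experts: On the value of side-observations.
In \emph{Neural Information Processing Systems}, 2011. arXiv:1106.2436.

\bibitem[Maurer(2022)]{maurer2022}
A.~Maurer.
Concentration of the missing mass in metric spaces.
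arXiv:2206.02012, 2022.

\bibitem[Neu and Bart\'ok(2013)]{neu2013}
G.~Neu and G.~Bart\'ok.
An efficient algorithm for learning with semi-bandit feedback.
In \emph{Algorithmic Learning Theory}, 2013.

\bibitem[Zhang et~al.(2026)]{zhang2026}
M.~Zhang, Y.~Zhang, H.~Luo, and P.~Mineiro.
Near-optimal first-order regret for bandits with feedback graphs.
arXiv:2610.40861, 2026.

\end{thebibliography}

\appendix
\section{The tuning requires a positive noise bound}\label{app:zero}
This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows that the condition $R>0$ is necessary. The construction builds on the observation of \citet{alon2017} that, when $\gamma_t=0$, geometrically decaying probabilities on a total order make $Q_t$ linear in $N$.

\begin{proposition}
Let $N\ge8$ and $T=3N^3$, and run \expwix with $R=0$ in~\eqref{eq:tuning}. There is a fixed noiseless sequence of losses and graphs for which
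\[
R_T\ge\frac{N^2}{6\sqrt{\log N}},
\qquad\text{although}\qquad
\sqrt{N+\textstyle\sum_t\alpha_t^*}\le2N^{3/2}.
\]
\end{proposition}

\begin{proof}
Here $\kappa=1$ and $\gamma_t=0$. Since $o_{t,i}\ge p_{t,i}>0$, the algorithm is well defined and $Q_t\le N$. We use three phases of $N^3$ rounds each. Every graph has $\alpha_t^*=1$, which gives the second inequality. Action $1$ always has loss $0$, so the regret is the learner's expected total loss.

In the first phase, all weights are $1$, so $\hl_{t,i}=\ell_{t,i}$. Each action $i\ge2$ has loss $(i-2)/N$ per round and ends the phase with cumulative estimate $(i-2)N^2$.

In the second phase, the graph is the total order of Section~\ref{sec:ind} and all losses are $0$, so the cumulative estimates do not change. Since $N+A_{t-1}\le2N^4$, we have $\eta_tN^2\ge\frac12\sqrt{\log N}\ge\log2$. Hence $p_{t,i+1}\le p_{t,i}/2$ for $2\le i<N$, and $o_{t,i}=\sum_{j\ge i}p_{t,j}\le2p_{t,i}$ for $i\ge2$. It follows that $Q_t\ge(N-1)/2\ge N/4$ throughout the phase.

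In the third phase, all weights are $1$ again and every action $i\ge2$ has loss $1$. Now $A_{t-1}\ge N^4/4$, so $\eta_t\le\bar\eta:=\sqrt{2\log N}/N^2$. After $k$ rounds of this phase, actions $1$ and $2$ have cumulative estimates $0$ and $k$. If $0\le k\le1/\bar\eta$, the expected loss in the next round is therefore
\[
1-p_{t,1}\ge\frac1{1+e^{\eta_tk}}\ge\frac1{1+e}>\frac14.
\]
There are more than $1/\bar\eta$ such rounds, all within the phase. Thus $R_T\ge1/(4\bar\eta)\ge N^2/(6\sqrt{\log N})$.
\end{proof}

\end{document}
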